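# IDENTIFIABILITY OF NONNEGATIVE UNIMODAL MATRIX FACTORIZATION WITH OVERLAPPING SOURCES: A CRITERION AND A THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonnegative Unimodal Matrix Factorization (NuMF) writes an $m\times n$ matrix as $\mathbf{WH}$, where $\mathbf H\ge0$ and the $r$ columns of $\mathbf W$, the sources, are nonnegative and unimodal. It is known to be unique for sources with strictly disjoint supports. We treat arbitrary supports, with $\mathbf H$ of rank $r$. We characterize the rank-$r$ matrices $\mathbf W$ for which NuMF is unique for every such $\mathbf H$. On exact data, linear programming tests this property and recovers the factors in polynomial time. Sources without flat steps can have the property only if they are separable, whereas random staircases can have it under complete overlap.

Our main result locates the transition for random staircases. Take $r\ge\log m$ wide, regular peak shapes, $g$ samples apart and concave between the outermost peaks. Multiply their increments by independent, nondegenerate, light-tailed factors that are nonnegative and vanish with probability $\eta$. With probability tending to one as $r$ grows, NuMF is unique for every $\mathbf H$ if $\eta g\ge Cr$, and for no positive $\mathbf H$ if $\eta g\le cr$. We also show that, for fixed $r$, the ambiguity of a uniformly random unimodal matrix tends to zero as $m$ grows.

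***Index Terms***— Nonnegative Matrix Factorization, Unimodality, Identifiability, Linear programming, Phase transition

## 1. INTRODUCTION

Nonnegative Matrix Factorization (NMF) approximates $\mathbf M\in\mathbb R_+^{m\times n}$ by the product of $\mathbf W\in\mathbb R_+^{m\times r}$ and $\mathbf H\in\mathbb R_+^{r\times n}$. In chromatography, each column of $\mathbf W$ is the elution profile of a compound and has a single peak [2]. Ang, Gillis, Vandaele and De Sterck [1] call the model with this constraint NuMF. They ask when its solution is unique if $r\ge3$ and the supports overlap. In this work, we address their question when $\mathbf H$ has rank $r$.

For $\mathbf x\in\mathbb R^m$, put $x_0=x_{m+1}=0$ and $(\mathbf{Dx})_t=x_t-x_{t-1}$ for each *step* $t\in[m+1]$. The step is *flat* if $(\mathbf{Dx})_t=0$.

**Definition 1 (Nonnegative unimodality)** *A vector $\mathbf x$ is nonnegative unimodal (Nu) with peak $p\in[m]$, written $\mathbf x\in\mathcal U_+^{m,p}$, if*

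$$(\mathbf{Dx})_t\ge0\ \text{ for }t\le p,\qquad(\mathbf{Dx})_t\le0\ \text{ for }t>p.\tag{1}$$

*A matrix is Nu if its columns are nonzero and Nu.*

**Definition 2 (NuMF)** *For $\mathbf M\in\mathbb R_+^{m\times n}$ and $r\ge2$, NuMF is the problem*

$$\min\|\mathbf M-\mathbf{WH}\|_F\quad\text{over Nu matrices }\mathbf W\in\mathbb R^{m\times r}\text{ and }\mathbf H\in\mathbb R_+^{r\times n}.\tag{2}$$

*The NuMF of $\mathbf{WH}$ is unique if $(\mathbf W,\mathbf H)$ is the only solution up to permutation and scaling. The matrix $\mathbf W$ is identifiable if this holds for every $\mathbf H\ge0$ of rank $r$.*

Outside the examples, we scale the sources $\mathbf w_1,\dots,\mathbf w_r$ to height one. The choice of scaling does not affect uniqueness.

Uniqueness is proved in [1] for strictly disjoint supports. It is also stated there for two sources with non-nested supports, but Section 4 gives a counterexample to that statement. For plain NMF, uniqueness requires zeros in both factors; see the review in [3]. It holds when both factors are sufficiently scattered, a condition that is NP-hard to check [4]. A volume criterion needs this condition on one factor only [5]. The recent criterion of [6] reduces, for matrices, to separability of both factors. In chemometrics, the resolution theorems rely on windows where some sources vanish [7], and the ambiguity left by unimodality is estimated by nonlinear optimization [8]. None of these uniqueness results applies to two positive factors.

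**Contributions.** We give a necessary and sufficient condition for a Nu matrix of rank $r$ to be identifiable (Theorem 1). A polynomial-time algorithm tests it from exact data and recovers the factors (Theorem 2). For sources with no flat step on their supports, we find all arrangements of supports and peaks that give identifiability (Theorem 3).

The main result is Theorem 4, on the random model of Section 3.2, in which wide peaks overlap completely. For $r\ge\log m$ evenly spaced peaks with concave tops, identifiability sets in when each source has on the order of $r$ flat steps *between two consecutive peaks*. If a constant fraction of the steps is flat, $m$ samples can thus resolve on the order of $\sqrt m$ such sources and no more. Above the threshold, $\mathbf H$ needs no zeros and no regularizer is used.

Two further results come from the same analysis. Identifiability can fail although every set of $cr$ sources is identifiable (Corollary 1). For uniformly random Nu matrices with central peaks, we bound the size of the ambiguity from both sides (Theorem 5). The case $r>n$ is not treated.

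Looking for structured vectors in the column space is an established idea. It has been used for nonnegative [9], sparse [10] and binary [11] sources. Our view of (1) as a linear separation problem is in the spirit of Cover [12], and the probabilistic estimates use the small-ball method [13].

## 2. ALGORITHM

### 2.1. Unimodal vectors in the column space

**Definition 3 (Ambiguity)** *Let $z_{(1)}\ge z_{(2)}$ be the two largest absolute values of the entries of $\mathbf z\in\mathbb R^r$. The ambiguity of a Nu matrix $\mathbf W$ is*

$$\alpha(\mathbf W)=\max\{z_{(2)}/z_{(1)}:\ \mathbf z\ne0,\ \mathbf{Wz}\text{ is Nu}\}.$$

Since the zero vector is Nu, $\alpha(\mathbf W)=0$ implies that $\mathbf W$ has rank $r$.

**Theorem 1** *Let $\mathbf W$ be Nu of rank $r$. Up to scaling, the vectors that occur as a source in an exact NuMF of $\mathbf{WH}$, for some $\mathbf H\ge0$ of rank $r$, are precisely the nonzero Nu vectors of $\operatorname{col}(\mathbf W)$. Moreover, $\mathbf W$ is identifiable if and only if $\alpha(\mathbf W)=0$.*

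**Proof** If $\mathbf W'\mathbf H'=\mathbf{WH}$ has rank $r$, the columns of $\mathbf W'$ form a basis of $\operatorname{col}(\mathbf W)$. If $\alpha(\mathbf W)=0$, they are therefore multiples of distinct columns of $\mathbf W$, and they determine $\mathbf H'$.

Conversely, let $\mathbf{Wz}$ be nonzero and Nu. Then some $z_j$ is positive. Let $\mathbf Q$ be the identity matrix with column $j$ replaced by $\mathbf z$, so that $\mathbf Q$ is invertible. We have $\mathbf{Qh}>0$ if $h_j=1$ and the other entries of $\mathbf h$ are large. Take $r$ linearly independent vectors near $\mathbf h$ as the columns of $\mathbf H'$. Then $\mathbf H=\mathbf{QH}'$ is positive of rank $r$, and $(\mathbf{WQ},\mathbf H')$ is an exact NuMF of $\mathbf{WH}$. If $\alpha(\mathbf W)>0$, we can choose $\mathbf z$ with two nonzero entries, and this NuMF is a different one. □

### 2.2. Linear programming

Theorem 1 allows us to find the peaks one at a time, with no search over $r$-tuples. For $q\in[m]$, define the polytope

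$$\mathcal P_q=\{\mathbf v\in\operatorname{col}(\mathbf M)\cap\mathcal U_+^{m,q}:\ v_q=1\}.$$

> **Algorithm 1: Recovery with a certificate of uniqueness**
>
> **Input:** $\mathbf M\in\mathbb R_+^{m\times n}$ of rank $r$
>
> 1. For each $q\in[m]$, decide whether $\mathcal P_q$ is empty, a point, or larger. Reject if it is larger.
> 2. Let the columns of $\mathbf W$ be the distinct points found. Reject unless they form a basis of $\operatorname{col}(\mathbf M)$.
> 3. Solve $\mathbf{WH}=\mathbf M$. Return $(\mathbf W,\mathbf H)$ if $\mathbf H\ge0$, and reject otherwise.

**Theorem 2** *On rational input of rank $r$, Algorithm 1 runs in polynomial time. If $\mathbf M=\mathbf{WH}$ with $\mathbf W$ identifiable and $\mathbf H\ge0$, it returns this pair up to permutation. If no such pair exists, it rejects. The ambiguity of any rational Nu matrix is also computable in polynomial time.*

**Proof** In a basis of $\operatorname{col}(\mathbf M)$, the set $\mathcal P_q$ is given by $m+2$ linear constraints on $r$ variables. Minimizing and maximizing each variable carries out step 1 with $2mr$ linear programs.

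If the pair exists, both factors have rank $r$. By Theorem 1, $\bigcup_q\mathcal P_q$ is the set of columns of $\mathbf W$. Each $\mathcal P_q$ is convex and so has at most one point, and the algorithm returns the pair. Conversely, if it returns a pair, every Nu vector of $\operatorname{col}(\mathbf M)$ is a multiple of a returned column, so $\alpha(\mathbf W)=0$.

To compute $\alpha$, maximize $\pm z_k$ subject to $z_j=\pm1$, $\|\mathbf z\|_\infty\le1$ and $\mathbf{Wz}\in\mathcal U_+^{m,q}$, for all $q$, all $j\ne k$ and all signs. □

**Remark 1** *Without identifiability, exact NuMF of rank-$r$ data is NP-hard. Given $\mathbf X\ge0$ of rank $r$, let $\mathbf{DM}$ consist of the rows of $\mathbf X$ followed by those of $-\mathbf X$ in reverse order. Then $\mathbf{Mu}$ is symmetric, and it is Nu exactly when $\mathbf{Xu}\ge0$. So the exact NuMFs of $\mathbf M$ correspond to the exact NMFs of $\mathbf X$, whose existence is NP-hard to decide [14].*

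## 3. IDENTIFIABILITY

We now determine when $\alpha(\mathbf W)$ vanishes. We write $p_k$ for a peak of $\mathbf w_k$.

### 3.1. Sources without flat steps

**Lemma 1** *Let $\mathbf W$ be Nu.*

1. *Suppose that $\mathbf z$ is not a multiple of $\mathbf e_j$ and that $\mathbf w_j+\epsilon\mathbf{Wz}$ is Nu for all small $\epsilon>0$. Then the NuMF of $\mathbf{WH}$ is non-unique for every positive $\mathbf H$ of rank $r$.*
2. *Suppose that, for every $k$, the steps $p_k$ and $p_k+1$ are non-flat for $\mathbf w_k$ and flat for all other sources. Then $\alpha(\mathbf W)=0$.*

**Proof** For part 1, let $\mathbf Q=\mathbf I+\epsilon\mathbf z\mathbf e_j^\top$. For small $\epsilon$, the pair $(\mathbf{WQ},\mathbf Q^{-1}\mathbf H)$ is feasible. It is a different solution because $\mathbf H$ has rank $r$ and $\mathbf Q$ is not a scaled permutation.

For part 2, let $\mathbf{Wz}\in\mathcal U_+^{m,q}$. If $z_k\ne0$, its increments at steps $p_k$ and $p_k+1$ have strictly opposite signs, so $q=p_k$. The peaks are distinct, so this happens for at most one $k$. □

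**Theorem 3** *Let $\mathbf W$ be Nu, let $\mathbf w_j$ have support $[a_j,b_j]$, and suppose that none of the steps $a_j,\dots,b_j+1$ is flat for $\mathbf w_j$. The following are equivalent.*

1. *$p_k\notin[a_j-1,b_j+1]$ for all $j\ne k$.*
2. *$\mathbf W$ is identifiable.*
3. *The NuMF of $\mathbf{WH}$ is unique for some positive $\mathbf H$ of rank $r$.*

**Proof** Statement 1 gives the hypothesis of Lemma 1.2, and hence statement 2 by Theorem 1. Statement 2 implies statement 3. Finally, suppose that $p_k\in[a_j-1,b_j+1]$. For small $\epsilon>0$, the increments of $\mathbf w_j+\epsilon\mathbf w_k$ at steps $a_j,\dots,b_j+1$ have the signs of those of $\mathbf w_j$. The earlier increments are nonnegative and the later ones are nonpositive. By Lemma 1.1, statement 3 fails. □

Under statement 1, rows $p_1,\dots,p_r$ of $\mathbf W$ form a diagonal matrix, that is, $\mathbf W$ is separable. Any identifiability beyond separability must therefore come from flat steps. The rest of this section determines how many are needed.

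### 3.2. Random sources with complete overlap

Fix $L\ge4$. From now on, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line. Fix integers $m/4\le p_1<\dots<p_r\le3m/4$, with smallest and mean gaps

$$g=\min_k(p_{k+1}-p_k),\qquad\bar g=(p_r-p_1)/(r-1).$$

**Definition 4 (Templates)** *A template is a continuous function $\phi_k$ on $[0,m+1]$ that increases from $\phi_k(0)=0$ to $\phi_k(p_k)=1$ and then decreases to $\phi_k(m+1)=0$. On each side of $p_k$ it is twice continuously differentiable, with*

$$|\phi_k''(x)|\le\frac L{m^2},\qquad|\phi_k'(x)|\ge\frac{|x-p_k|}{Lm^2}.\tag{3}$$

Triangles are templates, and so are the Gaussian shapes of Section 4. Put $f_{tk}=|\phi_k(t)-\phi_k(t-1)|$, and note that $0<f_{tk}\le C/m$. The steps $t\le p_k$ and the steps $t>p_k$ form the two *flanks* of source $k$.

**Definition 5 (Random sources)** *Let $\xi_{tk}$ be independent copies of a random variable $\xi\ge0$ with*

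$$\mathbb E\xi=1,\qquad\operatorname{Var}\xi\ge1/L,\qquad\mathbb Ee^{\xi/L}\le2,$$

*and let $\eta=\mathbb P(\xi=0)$. Define $\mathbf W$ by*

$$(\mathbf{Dw}_k)_t=\pm d_{tk}\xi_{tk},\qquad d_{tk}=\frac{f_{tk}}{\sum_sf_{sk}\xi_{sk}},$$

*where the sign is $+$ exactly when $t\le p_k$, and the sum runs over the flank containing $t$.*

Each $\mathbf w_k$ is Nu with peak $p_k$ and height one. By Bernstein's inequality, outside an event of probability $4re^{-cm}$ all the denominators lie in $[1/2,2]$, so that

$$f_{tk}/2\le d_{tk}\le2f_{tk}.\tag{4}$$

We assume (4) below and include its failure in the stated probabilities. The same inequality shows that, with probability at least $1-1/m$, all entries of $\mathbf W$ are within $C\sqrt{\log m/m}$ of the templates.

It also gives $\mathbb EX^{10}\le C$ whenever $X$ is a linear combination of independent copies of $\xi-1$ whose coefficient vector has Euclidean norm at most $5$. For such $X$ and all $b\ge0$, it follows that

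$$\mathbb E[X-b/4]_+^2+\mathbb E[X-b/4]_+^4\le C(1+b)^{-6}.\tag{5}$$

The classical inequalities that we use by name can be found in [15, 16].

### 3.3. Excluding other unimodal vectors

Just before and just after a candidate peak, the increments of all sources but one have almost the same joint law. With enough steps, no hyperplane separates the two samples. We write $\circ$ for the entrywise product.

**Lemma 2** *There are $c_0,\gamma_0>0$, depending only on $L$, with the following property. For $i\in[N]$, let*

$$\boldsymbol\zeta_i=\boldsymbol\pi_i\circ\boldsymbol\xi_i-\boldsymbol\pi_i'\circ\boldsymbol\xi_i'$$

*be vectors of dimension at most $r$. Here all entries of the $\boldsymbol\xi_i,\boldsymbol\xi_i'$ are independent copies of $\xi$, and $\boldsymbol\pi_i,\boldsymbol\pi_i'$ are fixed vectors within Euclidean distance $\gamma_0$ of $\mathbf 1$. If $N\ge Cr$, then with probability at least $1-e^{-cN}$, every $\mathbf x$ satisfies $\langle\boldsymbol\zeta_i,\mathbf x\rangle\le-c_0\|\mathbf x\|_2$ for at least $c_0N$ indices $i$.*

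**Proof** For a unit vector $\mathbf x$, the variable $\langle\boldsymbol\xi_i-\boldsymbol\xi_i',\mathbf x\rangle$ is symmetric, with variance at least $2/L$ and bounded fourth moment. By the Paley–Zygmund inequality, there is $c_0$ such that it is at most $-2c_0$ with probability at least $4c_0$.

For $N$ i.i.d. points in dimension at most $r$, the largest difference between the frequency and the probability of a halfspace has expectation at most $C\sqrt{r/N}$ [15, Section 8.3]. We combine this with the bounded differences inequality. Except with probability $e^{-cN}$, every unit $\mathbf x$ then satisfies $\langle\boldsymbol\xi_i-\boldsymbol\xi_i',\mathbf x\rangle\le-2c_0$ for at least $3c_0N$ indices.

The norm of $\boldsymbol\zeta_i-(\boldsymbol\xi_i-\boldsymbol\xi_i')$ has mean at most $C\gamma_0$. For small $\gamma_0$, it exceeds $c_0$ with probability at most $c_0$. By Hoeffding's inequality, it does so for at most $2c_0N$ indices, except with probability $e^{-cN}$. Discarding these indices proves the lemma. □

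Put $f_*=1/m$ if the templates are triangles, and $f_*=g/m^2$ otherwise.

**Lemma 3** *There is $\kappa>0$, depending only on $L$, with the following property. Let $\ell=\lfloor\kappa g\rfloor$, let $N\ge C(r+\log m)$ be an integer, and let $\tau\ge0$ satisfy $\ell\,\mathbb P(\xi\le\tau)\ge2N$. With probability at least $1-e^{-cN}$, whenever $\mathbf{Wz}$ is within $\rho\ge0$ of a Nu vector in the maximum norm, there is $j$ with*

$$\Big(\sum_{k\ne j}z_k^2\Big)^{1/2}\le\frac C{f_*}\Big(\rho+\frac{\tau|z_j|}m\Big).\tag{6}$$

**Proof** Take $\kappa\le1/16$. Split the steps into consecutive blocks with lengths between $\ell$ and $2\ell$. A *window* is a union of three consecutive blocks. We identify step $t$ with the interval $[t-1,t]$.

*Slopes in a window.* Fix a window, a step $t_0$ in it, and a peak $p_j$ nearest to it. The window has length at most $6\kappa g$. For $k\ne j$, its distance from $p_k$ is therefore at least $(|k-j|g-6\kappa g)/2\ge|k-j|g/4$. For $t$ in the window, (3) gives

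$$f_{t_0k}\ge\frac{|k-j|g}{4Lm^2},\qquad|f_{tk}-f_{t_0k}|\le\frac{6\kappa gL}{m^2}.$$

Hence $\boldsymbol\pi_t=(f_{tk}/f_{t_0k})_{k\ne j}$ satisfies

$$\|\boldsymbol\pi_t-\mathbf 1\|_2\le\gamma:=48\kappa L^2.\tag{7}$$

The union of the first two blocks has distance at least $m/8+(k-1)g\ge kg/4$ from $p_k$. On this union, (7) thus holds with all $r$ coordinates included. The same is true on the last two blocks. In each case, $d_{t_0k}\ge cf_*$ for the coordinates concerned.

Put $c_1=c_0^2/6$, and fix $\kappa$ so small that $\gamma\le\min(\gamma_0,c_1/8)$. Let $\mathbf v=\mathbf{Wz}$ be within $\rho$ of $\mathcal U_+^{m,q}$. Its increments satisfy (1) up to $2\rho$. The events used below do not depend on $\mathbf z$ or $\rho$.

*Case 1: step $q$ lies in the middle block of a window.* By Chernoff's inequality, except with probability $2e^{-N/4}$, each outer block contains $N$ steps with $\xi_{tj}\le\tau$. Let $s_1,\dots,s_N$ be the first such steps in the left block, and $t_1,\dots,t_N$ those in the right block. They depend only on column $j$ of $(\xi_{tk})$.

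For $k\ne j$, put $x_k=\pm z_kd_{t_0k}$, with the sign that source $k$ has in the window. Let $\boldsymbol\xi_t=(\xi_{tk})_{k\ne j}$. Then

$$-4\rho\le(\mathbf{Dv})_{s_i}-(\mathbf{Dv})_{t_i}\le\langle\boldsymbol\pi_{s_i}\circ\boldsymbol\xi_{s_i}-\boldsymbol\pi_{t_i}\circ\boldsymbol\xi_{t_i},\mathbf x\rangle+C\tau|z_j|/m.$$

Applying Lemma 2 conditionally on column $j$ gives $c_0\|\mathbf x\|_2\le4\rho+C\tau|z_j|/m$. This implies (6).

*Case 2: step $q$ lies in the first block.* Now use all $r$ coordinates, with $x_k=z_kd_{t_0k}$. On the first two blocks, $(\mathbf{Dv})_t=\langle\boldsymbol\pi_t\circ\boldsymbol\xi_t,\mathbf x\rangle$. On the second block, these increments are at most $2\rho$.

Apply Lemma 2 to $\lfloor\ell/2\rfloor\ge N$ disjoint pairs of steps of the second block. At least $c_0\lfloor\ell/2\rfloor$ increments are then at most $2\rho-c_0\|\mathbf x\|_2$. So the mean increment on that block is at most $2\rho-c_1\|\mathbf x\|_2$.

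On each of the two blocks, the mean of $\boldsymbol\pi_t\circ\boldsymbol\xi_t$ is within $c_1/4$ of $\mathbf 1$, except with probability $2\cdot5^re^{-c\ell}$. This follows from (7) and Bernstein's inequality on a $1/2$-net of the unit sphere. Hence the mean increment on either block is at most $2\rho-c_1\|\mathbf x\|_2/2$. The increments over both blocks add up to an entry of $\mathbf v$, which is at least $-\rho$. Therefore $c_1\|\mathbf x\|_2\le6\rho$, and (6) holds for any $j$.

The last block is treated symmetrically. A union bound over at most $m$ windows completes the proof. □

### 3.4. Constructing another unimodal vector

We add to one source a nonnegative combination of many neighbors. Weights that decay like $i^{-2/3}$ have bounded fluctuations, but create a drift that grows away from the peak. Only about $\eta\bar g$ of the inequalities (1) then remain in doubt. A small correction of the weights, with about $r/3$ degrees of freedom, enforces them.

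For $\delta>0$, define

$$\chi(\delta)=\sup_{\Gamma\ge1}\ \Gamma^5\,\mathbb E(\Gamma+\xi/\delta)^{-6}.$$

**Lemma 4** *Suppose that the templates are concave on $[p_1,p_r]$ and that $\chi(\delta)\bar g\le cr$. With probability at least $1-C/r$, there are $j<r$ and $\mathbf z\ge0$ such that $\mathbf{Wz}\in\mathcal U_+^{m,p_j}$ and*

$$z_j=\frac1{\delta\min_td_{tj}},\qquad z_{j+1}\ge\frac1{d_{p_j,j+1}},\qquad z_k\le\frac3{d_{p_j,k}}\quad(k\ne j).\tag{8}$$

**Proof** We may assume that $r$ is large. Put $R=\lfloor r/3\rfloor$.

*Choice of $j$.* Let $\nu_t$ count the peaks between $p_j$ and step $t$. These are the $p_k$ with $p_j<p_k<t$ if $t>p_j$, and those with $t\le p_k<p_j$ otherwise. For fixed $t$, each value of $\nu_t$ arises for at most two indices $j$. Averaging over $R<j\le r-R$, we find a nonrandom $j$ in this range with

$$\sum_{p_1<t\le p_r}(1+\nu_t)^{-5/3}\le C\bar g.\tag{9}$$

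*Reduction to linear inequalities.* For $i\in[R]$, set

$$u_i=i^{-2/3}+R^{-1/2},\qquad y_i=u_i+x_i,\qquad z_{j\pm i}=y_i/d_{p_j,j\pm i},$$

where $\mathbf x$ will be chosen with $\|\mathbf x\|_\infty\le R^{-1/2}$. Take $z_j$ as in (8) and all other entries zero. Since $i^{-2/3}\le y_i\le3$, (8) holds. Also $\|\mathbf u\|_2\le3$.

Let $\mathbf v=\mathbf{Wz}$, and put $\sigma_t=1$ for $t\le p_j$ and $\sigma_t=-1$ otherwise. We need $\sigma_t(\mathbf{Dv})_t\ge0$ for all $t$. This is automatic outside $T=\{t:p_{j-R}<t\le p_{j+R}\}$, where all sources in use move in the required direction.

For $t\in T$, we bound the contribution of each neighbor to $\sigma_t(\mathbf{Dv})_t$. By concavity, source $j+\sigma_ti$ contributes at least $y_i\xi_{t,j+\sigma_ti}$. Source $j-\sigma_ti$ contributes at least $0$ if $i\le\nu_t$, and by concavity at least $-y_i\xi_{t,j-\sigma_ti}$ if $i>\nu_t$. With $A_{ti}=\xi_{t,j+\sigma_ti}-\xi_{t,j-\sigma_ti}$, we obtain

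$$\sigma_t(\mathbf{Dv})_t\ge\frac{\xi_{tj}}\delta+(\mathbf{Ay})_t+\sum_{i\le\nu_t}y_i\xi_{t,j-\sigma_ti}\ge(\mathbf{Ax})_t+\beta_t-\omega_t,$$

where

$$\beta_t=\frac{\xi_{tj}}\delta+\sum_{i\le\nu_t}i^{-2/3},\qquad\omega_t=-(\mathbf{Au})_t-\sum_{i\le\nu_t}i^{-2/3}(\xi_{t,j-\sigma_ti}-1).$$

The entries of $\mathbf A$ are i.i.d. and symmetric, and $(\mathbf A,\boldsymbol\omega)$ is independent of $\boldsymbol\beta$.

*Duality.* Let $\mathbf A_i$ be the columns of $\mathbf A$, and let $\Lambda$ be the set of nonnegative vectors of Euclidean norm one in $\mathbb R^T$. Put

$$F(\boldsymbol\lambda)=R^{-1/2}\sum_{i=1}^R|\langle\mathbf A_i,\boldsymbol\lambda\rangle|,\qquad Y=\min_{\boldsymbol\lambda\in\Lambda}\big(F(\boldsymbol\lambda)+\tfrac12\langle\boldsymbol\beta,\boldsymbol\lambda\rangle\big).$$

By the minimax theorem, a suitable $\mathbf x$ exists if $F(\boldsymbol\lambda)+\langle\boldsymbol\beta-\boldsymbol\omega,\boldsymbol\lambda\rangle\ge0$ for all $\boldsymbol\lambda\ge0$. It thus suffices to prove

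$$Y\ge\|[\boldsymbol\omega-\boldsymbol\beta/2]_+\|_2.\tag{10}$$

*The number of doubtful inequalities.* Let $B=\sum_{t\in T}(1+\beta_t)^{-6}$. Since $1+\sum_{i\le\nu}i^{-2/3}\ge(1+\nu)^{1/3}$, (9) gives $\mathbb EB\le C\chi(\delta)\bar g$. Let $\theta>0$ be a small constant, fixed at the end, and choose $c$ in the hypothesis so that $\mathbb EB\le\theta R$. The summands of $B$ are independent and lie in $[0,1]$. By Chebyshev's inequality, $B\le2\theta R$ except with probability $1/(\theta R)$. We condition on such a $\boldsymbol\beta$.

*The right side of (10).* The $\omega_t$ are independent and satisfy (5). So $\|[\boldsymbol\omega-\boldsymbol\beta/2]_+\|_2^2$ has mean and variance at most $CB$. Except with probability $C/(\theta R)$, the right side of (10) is at most $C\sqrt{\theta R}$.

*The left side of (10).* For $\boldsymbol\lambda\in\Lambda$, the variable $\langle\mathbf A_i,\boldsymbol\lambda\rangle$ has variance at least $2/L$ and bounded fourth moment. Hölder's inequality gives $\mathbb EF(\boldsymbol\lambda)\ge c_2\sqrt R$, with $c_2>0$ depending only on $L$. Let $\epsilon_i$ be independent random signs, and put $\mathbf h=R^{-1/2}\sum_i\epsilon_i\mathbf A_i$. Then

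$$\begin{aligned}c_2\sqrt R-\mathbb EY&\le\mathbb E\sup_\Lambda\big(\mathbb EF(\boldsymbol\lambda)-F(\boldsymbol\lambda)-\tfrac12\langle\boldsymbol\beta,\boldsymbol\lambda\rangle\big)\\&\le2\,\mathbb E\sup_\Lambda\Big(R^{-1/2}\sum_i\epsilon_i|\langle\mathbf A_i,\boldsymbol\lambda\rangle|-\tfrac14\langle\boldsymbol\beta,\boldsymbol\lambda\rangle\Big)\\&\le2\,\mathbb E\sup_\Lambda\langle\mathbf h-\boldsymbol\beta/4,\boldsymbol\lambda\rangle\\&\le2\,\mathbb E\|[\mathbf h-\boldsymbol\beta/4]_+\|_2\le C\sqrt B.\end{aligned}$$

The second line is symmetrization. The third removes the absolute values one index at a time, using the contraction inequality

$$\sup(\psi+|\varphi|)+\sup(\psi-|\varphi|)\le\sup(\psi+\varphi)+\sup(\psi-\varphi)$$

for bounded functions $\psi,\varphi$. The last bound follows from (5).

Let $\boldsymbol\lambda^*$ attain $Y$. Replacing $\mathbf A_i$ by an independent copy $\mathbf A_i'$ increases $Y$ by at most $R^{-1/2}|\langle\mathbf A_i',\boldsymbol\lambda^*\rangle|$. The Efron–Stein inequality bounds $\operatorname{Var}Y$ by the sum of the expected squared increases, so $\operatorname{Var}Y\le C$. Hence $Y\ge c_2\sqrt R/2-C\sqrt{\theta R}$ except with probability $C/R$. For $\theta$ small enough, (10) follows. □

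### 3.5. The threshold

We can now prove the main result.

**Theorem 4** *Let $\mathbf W$ be as in Definition 5.*

1. *If $\eta g\ge C(r+\log m)$, the following holds with probability at least $1-e^{-c\eta g}$. The matrix $\mathbf W$ is identifiable, and Algorithm 1 recovers $(\mathbf W,\mathbf H)$ from $\mathbf{WH}$ for every $\mathbf H\ge0$ of rank $r$. Moreover, if $\mathbf{Wz}$ is within $\rho$ of a Nu vector in the maximum norm, then $\mathbf z$ is within Euclidean distance $C\rho m^2/g$ of a coordinate axis.*
2. *If $\eta\bar g\le cr$ and the templates are concave on $[p_1,p_r]$, then with probability at least $1-C/r$ the NuMF of $\mathbf{WH}$ is non-unique for every positive $\mathbf H$ of rank $r$.*

**Proof** For part 1, apply Lemma 3 with $\tau=0$ and $N=\lfloor\eta\ell/2\rfloor$. This gives the last assertion. Taking $\rho=0$ gives $\alpha(\mathbf W)=0$, and Theorems 1 and 2 apply.

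For part 2, note that $\chi(\delta)\le\mathbb E(1+\xi/\delta)^{-1}$, which tends to $\eta$ as $\delta\to0$. So Lemma 4 applies for small $\delta$. Both $\mathbf w_j$ and $\mathbf{Wz}$ lie in the convex cone $\mathcal U_+^{m,p_j}$, and $z_{j+1}>0$. Lemma 1.1 concludes the proof. □

For evenly spaced peaks and $r\ge\log m$, the two conditions match up to a constant factor. The next consequence shows that identifiability cannot be deduced from that of pairs, or of any small groups of sources.

**Corollary 1** *There is $c'>0$ such that, for all large $r$, some Nu matrix with $r$ linearly independent columns is not identifiable, while all its submatrices with between $2$ and $c'r$ columns are identifiable.*

**Proof** Take triangles, $\xi$ uniform on $\{0,2\}$, $g=\lfloor cr\rfloor$ with $c$ as in Theorem 4.2, $m=4rg$ and $p_k=(r+k)g$. With probability tending to one, $\mathbf W$ is not identifiable. It also has rank $r$, by Lemma 2 applied to pairs of steps before $p_1$.

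Each submatrix follows the same model with gaps at least $g$. For small $c'$, Theorem 4.1 applies to it, with failure probability at most $e^{-c''r}$ for some $c''>0$ independent of $c'$. There are at most $e^{c'r\log(e/c')}$ submatrices, so a union bound suffices if $c'$ is small. □

Exact flat steps are not needed for approximate identifiability.

**Theorem 5** *Let the peaks be as in Section 3.2. Let the $\mathbf w_k$ be independent and uniformly distributed on $\{\mathbf w\in\mathcal U_+^{m,p_k}:w_{p_k}=1\}$. Then, with absolute constants,*

$$c\min\Big(1,\frac r{\bar g}\Big)\le\alpha(\mathbf W)\le C\,\frac{r+\log m}g.$$

*The upper bound holds with probability at least $1-1/m$, and the lower bound with probability at least $1-C/r$.*

**Proof** The absolute increments on each flank are uniform on a simplex. So this is Definition 5 with triangles and standard exponential $\xi$. By (4), every $d_{tk}$ lies in $[1/(2m),8/m]$.

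Take $N=\lceil C(r+\log m)\rceil$. The upper bound is trivial if $4N>\ell$. Otherwise $\tau=4N/\ell$ satisfies $\mathbb P(\xi\le\tau)\ge\tau/2$, and (6) with $\rho=0$ gives $\alpha(\mathbf W)\le C\tau$.

The density of $\xi$ is at most one, so $\chi(\delta)\le\delta/5$. Apply Lemma 4 with $\delta=\min(1,cr/\bar g)$. By (8), $z_{(2)}\ge cm$ and $z_{(1)}\le Cm/\delta$, which gives the lower bound. □

**Corollary 2** *Fix $r$. Draw the sources independently from all Nu vectors of height one, uniformly with respect to $(m-1)$-dimensional volume. Then $\alpha(\mathbf W)\le(\log m)^2/\sqrt m$ with probability tending to one as $m\to\infty$.*

**Proof** The vectors with peak $p$ have volume $1/((p-1)!\,(m-p)!)$, so $p-1$ is binomial with parameters $m-1$ and $1/2$. With probability tending to one, all peaks lie in $[m/4,3m/4]$ and $g\ge\sqrt{m/\log m}$. Condition on the peaks and apply Theorem 5. □

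**Remark 2 (Noise)** *Assume the conclusion of Theorem 4.1. Let $\mathbf H\ge0$ have rank $r$, and let $(\mathbf W',\mathbf H')$ solve (2) for the data $\mathbf{WH}+\mathbf E$. Let $\mu$ be the $r$th singular value of $\mathbf{WH}$, and suppose that $\epsilon=2\|\mathbf E\|_F/\mu<1$. Since $\|\mathbf W'\mathbf H'-\mathbf{WH}\|_F\le\epsilon\mu$, both column spaces have dimension $r$, and their largest principal angle has sine at most $\epsilon$. Taking $\rho=\epsilon\sqrt m$ shows that each column of $\mathbf W'$ is within $C\epsilon m^3/g$ of a multiple of a true source in the maximum norm. This bound is useful only for small noise.*

## 4. EXAMPLES

We illustrate the results on three explicit cases.

**Two sources with non-nested supports.** Theorem 3 of [1] states that such sources are recovered whenever $\mathbf H$ has full rank. However,

$$\begin{pmatrix}3&0\\2&1\\1&2\\0&3\end{pmatrix}\begin{pmatrix}3&1\\1&3\end{pmatrix}=\begin{pmatrix}9&3\\7&5\\5&7\\3&9\end{pmatrix}\begin{pmatrix}1&0\\0&1\end{pmatrix},$$

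and both left factors are Nu. The lemma behind that statement covers only competing sources whose cone contains the true ones. For sources without flat steps, Theorem 3 above gives the correct condition.

**Identifiability without zeros.** Let $m=2r+1$ and $\mathbf w_k=\mathbf 1+\mathbf e_{2k}$. By Lemma 1.2, this positive matrix is identifiable. In contrast, the plain NMF of $\mathbf{WH}$ is not unique for any $\mathbf H$ of rank $r$, because $\mathbf w_1-\epsilon\mathbf w_2\ge0$ for small $\epsilon$.

**Gaussian peaks.** Take Gaussian curves of standard deviation $m/2$ centered at the $p_k$, and rescale each flank affinely so that it ends at zero. These are templates with $L=40$, and they are concave on $[p_1,p_r]$. By Theorem 3, the sampled curves have a non-unique NuMF for every positive $\mathbf H$ of rank $r$.

Now take $\xi$ uniform on $\{0,2\}$. With high probability, this changes the entries by only $O(\sqrt{\log m/m})$, and yet the sources become identifiable once $g\ge C(r+\log m)$. For fixed $r$, that spacing is a vanishing fraction of the peak width. The independence in this model could also be exploited statistically, by independent component analysis [17]. Algorithm 1 uses only the constraints of (2), and its output is exact.

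## 5. CONCLUSION

For data of rank $r$, we characterized the sources that NuMF identifies for every mixing matrix, and showed that linear programming recovers them. Without flat steps, such sources must be separable. Random staircases can be identified under complete overlap, and for $r\ge\log m$ evenly spaced concave peaks the threshold is at $\eta g$ of order $r$. The exact constant in this threshold and the optimal tolerance to noise remain open.
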